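# A Pointwise Proof of the Nested Decomposition of the Average Value-at-Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Pflug and Pichler which decomposes the Average Value-at-Risk into conditional Average Values-at-Risk at random level. The proof covers integrable random variables on an arbitrary probability space and all levels in $[0,1]$, constant or random. It rests on a pointwise lower bound which is affine in the dual density and therefore passes through every intermediate conditional expectation. No infimum is interchanged with an expectation, and no density is approximated. Where the level is positive, the same bound provides a minimizer.

*Keywords:* Stochastic optimization, risk measure, Average Value-at-Risk, time consistency

*2010 MSC:* 90C15, 91B30

## 1. Introduction

Coherent risk measures ([ADEH99]) are a standard ingredient of risk averse stochastic programming. In a multistage model they have to be evaluated repeatedly, as information accumulates. The Average Value-at-Risk causes a well-known difficulty here: its conditional values at the original level do not determine its initial value, and they may all be positive while the initial value is negative (cf. [ADE+07]).

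Pflug and Pichler resolve this difficulty by letting the level depend on the information. Their nested decomposition [PP, Theorem 10] recovers the initial value as an infimum of weighted conditional values at random level. One of its two inequalities follows by factorizing a density. For the other one they move an essential infimum out of an expectation. To this end they characterize the conditional functional by its integrals over sets, treat step densities, and appeal to semicontinuity. Level zero is handled by a conditional Hölder inequality, and the conditional form of the theorem is left to an analogous argument.

The decomposition has been revisited several times. For bounded random variables it appears in [PP16, Lemma 22], as part of a theory for more general risk functionals. Hau et al. give a simple proof for finite sample spaces in [HDGP23, Proposition 3.1]. Closest to the present paper is Šmíd [Šmí26, Section 5.1]. Working with conditional distribution functions on a Borel space, he applies the formula of Rockafellar and Uryasev [RU02] conditionally and identifies an optimizer of the decomposition for integrable random variables and random levels.

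We show that the interchange of infimum and expectation can be dispensed with. If $q$ is a number and $\alpha>0$, then

$$YZ\ \ge\ qZ-\tfrac1\alpha\,(q-Y)^+\qquad\text{whenever } 0\le Z\le \tfrac1\alpha .$$

After conditioning, the right-hand side depends on $Z$ only through its conditional expectation, and this is exactly what the outer infimum of the decomposition prescribes. For a quantile $q$, the difficult inequality then follows by conditioning twice.

The ingredients are known. The displayed bound and the density for which it is tight come from the Neyman–Pearson argument for the dual representation (cf. [FS16, Section 4.4] and [RU02]), and the factorization of densities is taken from [PP]. Our contribution is to apply the bound pointwise, before any conditioning, and to do so at all levels at once. No result of the papers above is used in the proof.

Section 2 recalls the Average Value-at-Risk. Section 3 treats its conditional version and establishes the pointwise bound. The decomposition is stated and proved in Section 4.

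## 2. The Average Value-at-Risk and Its Dual Representation

Throughout, $(\Omega,\mathcal F_T,\mathbb P)$ is an arbitrary probability space and $Y\in\mathbb L^1(\mathcal F_T)$. Relations between random variables hold almost surely. As in [PP], $Y$ is a profit, so the functional below is concave.

**Definition 1** (Average Value-at-Risk)**.** Let $\text{V@R}_u(Y):=\inf\{y:\mathbb P(Y\le y)\ge u\}$. For $0<\alpha\le1$ set

$$\text{AV@R}_\alpha(Y):=\frac1\alpha\int_0^\alpha \text{V@R}_u(Y)\,\mathrm du, \tag{1}$$

and set $\text{AV@R}_0(Y):=\operatorname{ess\,inf}Y$.

The classical *dual representation* reads

$$\text{AV@R}_\alpha(Y)=\inf\{\mathbb E[YZ]:\ Z\ge0,\ \alpha Z\le1,\ \mathbb EZ=1\} \tag{2}$$

(cf. [FS16], [HM23]). We shall recover it in Remark 4.

## 3. The Conditional Functional and Its Pointwise Bound

Let $\mathcal F_t\subset\mathcal F_\tau\subset\mathcal F_T$ be sigma algebras. We write $U\lhd\mathcal F_t$ if $U$ is $\mathcal F_t$-measurable.

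Densities at level zero may be unbounded, so conditional expectations are understood as

$$\mathbb E(U|\mathcal F_t):=\mathbb E(U^+|\mathcal F_t)-\mathbb E(U^-|\mathcal F_t),$$

with $\infty-\infty:=+\infty$ and $0\cdot(\pm\infty):=0$. An infimum thus ignores undefined terms; Remark 7 shows that the value given to $\infty-\infty$ is immaterial. This operation is monotone, and finite nonnegative $\mathcal F_t$-measurable factors can be pulled out. All the usual rules apply if $\mathbb E(|U|\,|\mathcal F_t)<\infty$. For every $U$,

$$\mathbb E\big(\mathbb E(U|\mathcal F_\tau)\,\big|\,\mathcal F_t\big)\le\mathbb E(U|\mathcal F_t), \tag{3}$$

since the tower property holds where $\mathbb E(U^+|\mathcal F_t)<\infty$, and the right-hand side is $+\infty$ elsewhere.

**Definition 2** (cf. [PP, Definition 4])**.** For a *random level* $\alpha\lhd\mathcal F_t$, $0\le\alpha\le1$, let

$$\mathcal D_t(\alpha):=\{Z:\ Z\ge0,\ \alpha Z\le1,\ \mathbb E(Z|\mathcal F_t)=1\}.$$

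The *conditional Average Value-at-Risk at level* $\alpha$ is

$$\text{AV@R}_\alpha(Y|\mathcal F_t):=\operatorname*{ess\,inf}_{Z\in\mathcal D_t(\alpha)}\mathbb E(YZ|\mathcal F_t). \tag{4}$$

The essential infimum is the greatest almost sure lower bound of the family (cf. [Nev75, Proposition VI-1-1]). It is $\mathcal F_t$-measurable, and it is less than $+\infty$ because $1\in\mathcal D_t(\alpha)$.

The next lemma involves only one sigma algebra.

**Lemma 3** (Affine minorant)**.** *Let $\alpha\lhd\mathcal F_t$ be a random level and $V:=\text{AV@R}_\alpha(Y|\mathcal F_t)$. There are a finite $q\lhd\mathcal F_t$ and a random variable $\Delta$ with $\mathbb E(|\Delta|\,|\mathcal F_t)<\infty$ such that, on $\{V>-\infty\}$,*

$$YZ\ge qZ+\Delta\quad\text{for all } Z\in\mathcal D_t(\alpha),\qquad\text{and}\qquad q+\mathbb E(\Delta|\mathcal F_t)=V. \tag{5}$$

*Moreover, some $Z^*\in\mathcal D_t(\alpha)$ satisfies $\mathbb E(YZ^*|\mathcal F_t)=V$ on $\{\alpha>0\}$.*

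*Proof.* A density which satisfies the constraints on a set in $\mathcal F_t$ can be extended by $1$ to an element of $\mathcal D_t(\alpha)$. We may therefore argue separately on three sets.

*On $\{0<\alpha<1\}$.* Let $q:=\inf\{r\in\mathbb Q:\mathbb P(Y\le r|\mathcal F_t)\ge\alpha\}$, which is finite and $\mathcal F_t$-measurable. The variables $r_n^\pm:=(\lfloor nq\rfloor\pm1)/n$ are rational-valued and $\mathcal F_t$-measurable, and $r_n^-<q<r_n^+$. Hence $\mathbb P(Y\le r_n^-|\mathcal F_t)<\alpha\le\mathbb P(Y\le r_n^+|\mathcal F_t)$, and dominated convergence gives

$$\mathbb P(Y<q|\mathcal F_t)\le\alpha\le\mathbb P(Y\le q|\mathcal F_t). \tag{6}$$

So there is $\theta\lhd\mathcal F_t$, $0\le\theta\le1$, with $\mathbb P(Y<q|\mathcal F_t)+\theta\,\mathbb P(Y=q|\mathcal F_t)=\alpha$. Put

$$Z^*:=\tfrac1\alpha\big(\mathbf 1_{\{Y<q\}}+\theta\,\mathbf 1_{\{Y=q\}}\big),\qquad \Delta:=-\tfrac1\alpha(q-Y)^+ .$$

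Then $Z^*$ is feasible, and $\mathbb E(|\Delta|\,|\mathcal F_t)<\infty$ as $Y$ is integrable. Every feasible $Z$ satisfies $(Y-q)Z\ge\Delta$, with equality for $Z^*$. Conditioning on $\mathcal F_t$ yields $V=q+\mathbb E(\Delta|\mathcal F_t)=\mathbb E(YZ^*|\mathcal F_t)$.

*On $\{\alpha=1\}$.* The only feasible density is $Z^*=1$. Take $q:=0$ and $\Delta:=Y$.

*On $\{\alpha=0\}$.* Let $q_\beta$ and $Z^*_\beta$ be constructed as in the first case, for a constant level $\beta\in(0,1)$. The density $Z^*_\beta$ is feasible here and vanishes on $\{Y>q_\beta\}$, so $V\le q_\beta$. By (6), $\mathbb P(Y<V|\mathcal F_t)\le\beta$. As $\beta$ is arbitrary, $Y\ge V$. Take $\Delta:=0$ and $Z^*:=1$, with $q:=V$ where $V$ is finite and $q:=0$ elsewhere. □

*Remark 4.* For trivial $\mathcal F_t$ the lemma shows that (4) agrees with Definition 1, which proves (2). Indeed, for $0<\alpha<1$ we have $q=\text{V@R}_\alpha(Y)$. The function $u\mapsto\text{V@R}_u(Y)$ is nondecreasing and has the law of $Y$ under Lebesgue measure on $(0,1)$, so

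$$V=q-\frac1\alpha\int_0^\alpha\big(q-\text{V@R}_u(Y)\big)\,\mathrm du=\text{AV@R}_\alpha(Y).$$

For $\alpha=1$ both sides of (2) equal $\mathbb EY$. For $\alpha=0$ we have seen that $V\le\operatorname{ess\,inf}Y$, and the reverse inequality is obvious.

For general $\mathcal F_t$ and $0<\alpha<1$, the identity in (5) is the conditional Rockafellar–Uryasev formula at its optimizer (cf. [Šmí26], and [PP, Theorem 9], where the formula is stated without proof).

## 4. The Decomposition in Multistage Evaluations

The minorant in (5) does not refer to any later sigma algebra, so it serves for all of them. This leads to the main result, which is Theorem 10 of [PP] supplemented by attainment in (iii).

**Theorem 5** (Nested decomposition)**.** *Let $Y\in\mathbb L^1(\mathcal F_T)$ and $\mathcal F_t\subset\mathcal F_\tau\subset\mathcal F_T$.*

*(i) For every number $\alpha\in[0,1]$,*

$$\text{AV@R}_\alpha(Y)=\inf_{Z_t}\ \mathbb E\big[Z_t\cdot\text{AV@R}_{\alpha Z_t}(Y|\mathcal F_t)\big], \tag{7}$$

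*where $Z_t\lhd\mathcal F_t$ is subject to $Z_t\ge0$, $\alpha Z_t\le1$ and $\mathbb EZ_t=1$. The infimum is a minimum if $\alpha>0$.*

*(ii) If $Z$ attains the infimum in (2), then $Z_t=\mathbb E(Z|\mathcal F_t)$ attains the infimum in (7).*

*(iii) For every random level $\alpha\lhd\mathcal F_t$, $0\le\alpha\le1$,*

$$\text{AV@R}_\alpha(Y|\mathcal F_t)=\operatorname*{ess\,inf}_{Z_\tau}\ \mathbb E\big[Z_\tau\cdot\text{AV@R}_{\alpha Z_\tau}(Y|\mathcal F_\tau)\,\big|\,\mathcal F_t\big], \tag{8}$$

*where $Z_\tau$ runs through the $\mathcal F_\tau$-measurable elements of $\mathcal D_t(\alpha)$. One of these attains the essential infimum on $\{\alpha>0\}$.*

**Example 6.** Let $Y$ take the values $0,2,4,6$ with equal probabilities, and let $\mathcal F_t$ reveal whether $Y\le2$. For $\alpha=\frac12$ we find $q=2$ and $\text{AV@R}_\alpha(Y)=1$. The feasible weights on the two atoms are $Z_t=(z,2-z)$ with $0\le z\le2$. The conditioned minorant

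$$qZ_t+\mathbb E(\Delta|\mathcal F_t)=(2z-2,\ 4-2z)$$

has expectation $1$ for every $z$. For $z=1$ the integrand in (7) is $(0,4)$, which exceeds the minorant $(0,2)$ on the second atom. For $z=2$ the levels are $(1,0)$, and the integrand and the minorant both equal $(2,0)$.

*Proof of Theorem 5.* We begin with (iii) and write $V:=\text{AV@R}_\alpha(Y|\mathcal F_t)$.

*Lower bound.* Let $Z_\tau\in\mathcal D_t(\alpha)$ be $\mathcal F_\tau$-measurable, and let $X\in\mathcal D_\tau(\alpha Z_\tau)$. Then $Z_\tau X\in\mathcal D_t(\alpha)$, because $0\le\alpha Z_\tau X\le1$ and $\mathbb E(Z_\tau X|\mathcal F_t)=\mathbb E(Z_\tau|\mathcal F_t)=1$. Insert this density in (5) and condition on $\mathcal F_\tau$. On $\{V>-\infty\}$ this gives

$$Z_\tau\,\mathbb E(YX|\mathcal F_\tau)\ \ge\ qZ_\tau+\mathbb E(\Delta|\mathcal F_\tau).$$

The right-hand side does not depend on $X$. Therefore

$$Z_\tau\cdot\text{AV@R}_{\alpha Z_\tau}(Y|\mathcal F_\tau)\ \ge\ qZ_\tau+\mathbb E(\Delta|\mathcal F_\tau) \tag{9}$$

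(divide by $Z_\tau$ where it is positive; elsewhere both left-hand sides vanish). Conditioning on $\mathcal F_t$ yields

$$\mathbb E\big[Z_\tau\cdot\text{AV@R}_{\alpha Z_\tau}(Y|\mathcal F_\tau)\,\big|\,\mathcal F_t\big]\ \ge\ q+\mathbb E(\Delta|\mathcal F_t)=V. \tag{10}$$

On $\{V=-\infty\}$ the lower bound $V$ is trivial.

*Upper bound.* Let $Z\in\mathcal D_t(\alpha)$. Then $Z_\tau:=\mathbb E(Z|\mathcal F_\tau)$ belongs to $\mathcal D_t(\alpha)$ as well. Put $X:=Z/Z_\tau$ on $\{Z_\tau>0\}$ and $X:=1$ elsewhere. As $Z$ vanishes on $\{Z_\tau=0\}$, we have $Z=Z_\tau X$ and $X\in\mathcal D_\tau(\alpha Z_\tau)$. By (4) and (3),

$$\mathbb E\big[Z_\tau\cdot\text{AV@R}_{\alpha Z_\tau}(Y|\mathcal F_\tau)\,\big|\,\mathcal F_t\big]\ \le\ \mathbb E\big[Z_\tau\,\mathbb E(YX|\mathcal F_\tau)\,\big|\,\mathcal F_t\big]\ \le\ \mathbb E(YZ|\mathcal F_t). \tag{11}$$

So the right-hand side of (8) is at most $\mathbb E(YZ|\mathcal F_t)$ for every $Z\in\mathcal D_t(\alpha)$, and hence at most $V$. Together with (10) this proves (8).

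*Minimizers.* By (10) and (11), $\mathbb E(Z|\mathcal F_\tau)$ is optimal in (8) wherever $Z$ is optimal in (4). The density $Z^*$ of Lemma 3 is optimal on $\{\alpha>0\}$, which completes (iii). Assertions (i) and (ii) are the special case in which $(\mathcal F_t,\mathcal F_\tau)$ is replaced by $(\{\emptyset,\Omega\},\mathcal F_t)$. □

*Remark 7.* On $\{V>-\infty\}$, the bounds (5) and (9) show that the negative parts of the integrands in (4) and (8) have finite conditional expectations. The expression $\infty-\infty$ thus does not occur there. On $\{V=-\infty\}$ both essential infima already equal $-\infty$. Any other convention for $\infty-\infty$ therefore gives the same values.

## 5. Summary and Outlook

For integrable random variables and all levels in $[0,1]$, the nested decomposition follows from the pointwise bound (5) and the factorization $Z=Z_\tau X$. The bound yields the dual representation, the lower estimate in the decomposition and, at positive levels, the existence of minimizers. The conditional statement is proved directly and contains the unconditional one.

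The argument uses that the Average Value-at-Risk constrains its densities pointwise, and we do not extend it to the general functionals of [PP16]. It also concerns the evaluation of a fixed random variable only. Optimizing over policies stage by stage, as in [PP, Section 7], requires an additional minimax argument, which is known to fail for some Markov decision problems (cf. [HDGP23]).

## 6. Bibliography

[ADE+07] Philippe Artzner, Freddy Delbaen, Jean-Marc Eber, David Heath, and Hyejin Ku. Coherent multiperiod risk adjusted values and Bellman's principle. *Annals of Operations Research*, 152:5–22, 2007.

[ADEH99] Philippe Artzner, Freddy Delbaen, Jean-Marc Eber, and David Heath. Coherent measures of risk. *Mathematical Finance*, 9:203–228, 1999.

[FS16] Hans Föllmer and Alexander Schied. *Stochastic Finance: An Introduction in Discrete Time*. De Gruyter, fourth edition, 2016.

[HDGP23] Jia Lin Hau, Erick Delage, Mohammad Ghavamzadeh, and Marek Petrik. On dynamic programming decompositions of static risk measures in Markov decision processes. arXiv:2304.12477, 2023.

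[HM23] Martin Herdegen and Cosimo Munari. An elementary proof of the dual representation of Expected Shortfall. arXiv:2306.14506, 2023.

[Nev75] Jacques Neveu. *Discrete-Parameter Martingales*. North-Holland, 1975.

[PP] Georg Ch. Pflug and Alois Pichler. Multistage optimization. Manuscript.

[PP16] Georg Ch. Pflug and Alois Pichler. Time-consistent decisions and temporal decomposition of coherent risk functionals. *Mathematics of Operations Research*, 41(2):682–699, 2016.

[RU02] R. Tyrrell Rockafellar and Stanislav Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, 26:1443–1471, 2002.

[Šmí26] Martin Šmíd. When expectation is not enough: Solution of sequential decision problems with general decision criteria. arXiv:2612.20137, 2026.
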